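\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{note}{Note}

\DeclareMathOperator{\bbE}{\mathbb E}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bbR}{\mathbb R}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\hY}{\widehat Y}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Instance-Wise Learning Curves for\\ Networked Information Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In networked information aggregation \citep{krr}, each learner on a path fits a predictor from its own features and the prediction of its parent. The worst case dependence of the error on depth is now known, through lower bounds for specially constructed distributions \citep{pal,bateni-rates}. We ask what determines the error on a \emph{given} distribution. The answer is the risk $R(\lambda)$ of a single centralized learner that pays a penalty $\lambda$ on the squared norm of its coefficients, with depth $D$ in the role of $1/\lambda$.

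We prove three results. First, on every distribution for which $R$ vanishes polynomially more slowly than $\lambda$, and on which single learners are bounded away from the optimum, every ordering of the learners has error $\Omega(R(1/D))$ at infinitely many depths. This matches the upper bound. Second, for random and other reversible orderings of finitely many feature sets, and $0<a<1$, the error is $\Theta(D^{-a})$ if and only if $R(\lambda)=\Theta(\lambda^a)$. Third, for such orderings, if the ridge risk is regularly varying with index $a$, then the error after $p$ passes divided by the ridge risk at penalty $1/p$ converges almost surely to
\[
\Gamma\left(\tfrac{1+a}{2}\right)\Big/\,\Gamma\left(\tfrac{1-a}{2}\right).
\]
This constant is the same for all distributions, all reversible orderings and all losses that satisfy two regularity conditions. No gaussian assumption is needed.
\end{abstract}

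\tableofcontents

\section{Problem Setup}\label{sec:setup}
Learners are arranged on a path $1\to2\to3\to\cdots$ and try to predict a label $Y$ under a population loss $L(f)=\bbE\ell(f,Y)$. Learner $t$ has a \emph{type} $i_t$. Type $i$ has access to a closed subspace $V_i$ of $L^2$, spanned by its features. This may be a single feature or an infinite family, such as a kernel or a hypothesis class. Starting from $\hY_0=0$, learner $t$ outputs
\begin{equation}\label{eq:program}
\hY_t=\arg\min\bigl\{L(f)\colon f\in V_{i_t}+\bbR\,\hY_{t-1}\bigr\}.
\end{equation}
Let $H$ be the closed span of all the $V_i$, and let the \emph{ideal predictor} $y$ minimize $L$ over $H$. We assume $y\ne0$. The \emph{learning curve} is the non-increasing sequence $\Err(t)=L(\hY_t)-L(y)$.

This model is due to \citet{krr} for the MSE, and was extended to the logistic loss by \citet{bateni-class}. When $y$ has bounded coefficients and every $M$ consecutive learners see all features, \citet{bateni-rates} show that the worst case error at depth $D\ge M^2$ is $\Theta(M^2/D)$. On the cyclic instance of \citet{krr}, whose coefficient norm grows with the dimension, \citet{pal} and \citet{bateni-rates} prove that the error after $p$ passes is $\Omega(1/\sqrt p)$ for as long as $p$ is below the dimension. The worst case theory does not explain the exponent $1/2$, or say what replaces it on another distribution. These are the questions we answer.

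We use two conditions on the loss:
\begin{gather}
\begin{gathered}
L\text{ is convex on $H$, has a Lipschitz gradient, attains its minimum,}\\
\text{and is strongly convex on }\{f\in H\colon L(f)\le L(0)\};
\end{gathered}\tag{\textsc{Convex}}\label{reg1}\\[0.4em]
L\text{ has a Lipschitz Hessian in a neighborhood of $y$ in $H$.}\tag{\textsc{Smooth}}\label{reg2}
\end{gather}
Under \eqref{reg1}, the program \eqref{eq:program} has a unique solution. The MSE satisfies both conditions on every square integrable distribution, and Section~\ref{sec:logistic} verifies them for the logistic loss under a moment condition.

The space $H$ carries the $L^2$ inner product, except that whenever \eqref{reg2} is assumed we use $\ip uv=\frac12\nabla^2L(y)[u,v]$. The two coincide for the MSE and give equivalent norms in general. We write $\|\cdot\|$ for the norm, $P_i$ for the orthogonal projection onto $V_i$, and
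\[
\delta=\inf_i\dist(y,V_i).
\]
The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on the depth, and $\sim$ means that a ratio tends to $1$.

\section{Main Results}
\paragraph{Regularized Risk.} Let $|u|_1$ be the infimum of $\sum_j\|u_j\|$ over all finite decompositions $u=\sum_ju_j$ in which each $u_j$ lies in some $V_i$. For learners with one normalized feature each, this is the $\ell_1$ norm of the coefficients. Define
\begin{equation}\label{eq:R}
R(\lambda)=\inf_u\ \|y-u\|^2+\lambda|u|_1^2 .
\end{equation}
The path plays no part in this definition. The function $R$ is non-decreasing with $R(0+)=0$, the ratio $R(\lambda)/\lambda$ is non-increasing, and $\frac{\lambda}{1+\lambda}\|y\|^2\le R(\lambda)\le\|y\|^2$.

The bounded coefficient assumption of earlier work gives $R(\lambda)=O(\lambda)$. We say that an instance has \emph{unbounded coefficients} in the remaining case, where $R(\lambda)/\lambda\to\infty$ as $\lambda\to0$. With finitely many types this implies $\delta>0$, since $y$ then lies in no $V_i$.

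\subsection{Arbitrary Paths}
Call a path \emph{covered} if, for some $m$, every $m$ consecutive learners include all types. Call it \emph{greedy} if each $i_t$ maximizes $\|P_i\nabla L(\hY_{t-1})\|$ up to a factor of $2$.

\begin{theorem}[Instance-wise bounds]\label{thm:any}
Assume \eqref{reg1}. The set of types may be infinite.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item On every covered or greedy path, $\Err(t)\lesssim R(1/t)$.
\item Suppose that $\delta>0$ and that the coefficients are unbounded. Then on every path,
\[
\sum_{j\ge0}\left(\frac{\Err(2^j)}{R(2^{-j})}\right)^{1/2}=\infty .
\]
\item Suppose that $\delta>0$ and that $\limsup_{\lambda\to0}R(\lambda)/\lambda^b>0$ for some $b<1$. Then there is $c_0>0$ such that on every path,
\[
\limsup_{t\to\infty}\frac{\Err(t)}{R(1/t)}\ge c_0 .
\]
\end{enumerate}
\end{theorem}

Part (i) follows from known arguments. It combines the block estimates of \citet{krr} and \citet{bateni-rates} with the interpolation bound for greedy approximation of \citet{bcdd}. Related upper bounds appear in \citet{temlyakov}, whose free relaxation step is \eqref{eq:program}, and in \citet{griebel-oswald}.

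The new statements are (ii) and (iii). They hold even if the path is chosen with full knowledge of the distribution. For example, if $R(\lambda)\asymp\lambda^a$ with $0<a<1$ and $\delta>0$, then every covered path has error $O(t^{-a})$ and no path has error $o(t^{-a})$.

\subsection{Reversible Schedules}
For a large class of paths we determine the error at all depths. Let the types be $1,\dots,M$. A \emph{schedule} is a distribution on words $\bw=(i_1,\dots,i_m)$ of a fixed length $m$, in which each type appears with positive probability. The path is a concatenation of independent words, called \emph{passes}, and we write $\Err_p=\Err(pm)$. The schedule is \emph{reversible} if $\bw$ and its reversal have the same distribution.

Examples are independent random types ($m=1$), a fresh uniformly random permutation in each pass, and the deterministic sweep $(1,\dots,M,\dots,1)$. A learner with the same type as its parent repeats the parent's prediction, so the word $(1,2,1)$ describes an alternating conversation between two parties.

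A positive measurable function $\omega$ is \emph{regularly varying} with index $-a$ if $\omega(st)/\omega(t)\to s^{-a}$ as $t\to\infty$, for each $s>0$. A typical example is $t^{-a}\log^k(1+t)$.

\begin{theorem}[Characterization of power laws]\label{thm:iff}
Assume \eqref{reg1} and \eqref{reg2}, and fix a reversible schedule. Let $\omega$ be regularly varying with index $-a$, where $0<a<1$. The following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $R(1/p)\asymp\omega(p)$.
\item $\Err_p\asymp\omega(p)$ almost surely.
\item $\Err_p\asymp\omega(p)$ with positive probability.
\end{enumerate}
In (ii) and (iii), the constants may depend on the realized path.
\end{theorem}

Since (i) does not involve the schedule, a power law that holds for one reversible schedule holds for all of them.

\subsection{The Exact Scaling Law}
To identify the constant, define
\begin{equation}\label{eq:Sigma}
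\Sigma=I-\bbE_{\bw}\bigl[(I-P_{i_m})\cdots(I-P_{i_1})\bigr],
\qquad
R_\Sigma(\lambda)=\lambda\ip{y}{(\Sigma+\lambda)^{-1}y}.
\end{equation}
For independent types with probabilities $\pi_i$, we have $\Sigma=\sum_i\pi_iP_i$, and $R_\Sigma$ is the value of the ridge regression problem
\begin{equation}\label{eq:ridge}
R_\Sigma(\lambda)=\min_{u_i\in V_i}\ \Bigl\|y-\sum_iu_i\Bigr\|^2+\lambda\sum_i\frac{\|u_i\|^2}{\pi_i}.
\end{equation}

\begin{theorem}[Scaling law]\label{thm:exact}
Assume \eqref{reg1} and \eqref{reg2}, and fix a reversible schedule. If $t\mapsto R_\Sigma(1/t)$ is regularly varying with index $-a$, where $0<a<1$, then almost surely
\[
\lim_{p\to\infty}\frac{\Err_p}{R_\Sigma(1/p)}=\gamma_a:=\frac{\Gamma\left(\frac{1+a}2\right)}{\Gamma\left(\frac{1-a}2\right)} .
\]
\end{theorem}

The hypothesis holds, for instance, when the spectral measure of $y$ under $\Sigma$ gives mass $\sim C\lambda^a$ to $[0,\lambda]$. For linear methods, rates under such conditions and their converses follow from the spectral theorem; see \citet{neubauer} and \citet{velikanov}. The recursion \eqref{eq:program} is non-linear even for the MSE, because each learner rescales its parent's prediction. This affects the limit. The linear flow with residual $e^{-p\Sigma}y$ has the constant $2^{-a}/\Gamma(1-a)$, which is about $0.399$ at $a=1/2$, whereas $\gamma_{1/2}\approx0.338$.

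As an application, consider the distributions in the worst case family of \citet{pal}, indexed from the label and with infinitely many latent variables.

\begin{corollary}\label{cor:chain}
Let $Z_0,Z_1,\dots$ be uncorrelated with mean zero and unit variance. Let $Y=Z_0$ and $X_j=Z_{j-1}-Z_j$ for $j\ge1$. Fix $M\ge2$, let type $i$ see the features $X_j$ with $j\equiv i\pmod M$, and draw the types independently and uniformly. For the MSE, almost surely,
\[
\Err(D)\sim\frac{\Gamma(3/4)}{\Gamma(1/4)}\sqrt{\frac{2M}{D}} .
\]
If the $Z_j$ are independent with uniformly bounded fourth moments, the same holds for the logistic loss with the extra factor $\frac12\bbE\sigma'(Z_0)$, where $\sigma$ is the sigmoid function.
\end{corollary}

The lower bounds of \citet{pal} and \citet{bateni-rates} for other losses require gaussian data, where the learnt predictor is a multiple of the least squares predictor by the argument of \citet{li-duan}. We do not use this reduction.

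\paragraph{Scope.} With finitely many features, the error on a covered path eventually decays geometrically \citep{bateni-rates}. Our limit statements therefore concern infinite dimensional $H$. The inequality \eqref{eq:finite} behind Theorem~\ref{thm:any} is non-asymptotic, and applies in finite dimension too. We do not know whether reversibility is necessary in Theorem~\ref{thm:iff}. For a fixed cyclic order of three or more types, we prove only Theorem~\ref{thm:any}.

\section{Overall proof technique}
Each learner multiplies its parent's prediction by a scalar and adds a vector from its own subspace. The added vectors are easy to bound, and the difficulty lies in the product of the scalars. \citet{pal} bypasses this product using scale invariance and the sign pattern of one instance. We also start from scale invariance, but we estimate the product itself.
\begin{enumerate}[leftmargin=*,itemsep=0.5em]
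\item If the product changes appreciably between depths $n$ and $2n$, then a combination of the vectors added in between approximates $y$ with small coefficients. The definition of $R$ limits how well this can be done. So a path that beats $R(1/n)$ can increase its coefficient norm only slowly (Lemma~\ref{lem:doubling}). But beating $R(1/n)$ requires a large coefficient norm. This proves Theorem~\ref{thm:any}.

\item For a reversible schedule, a pass is on average a gradient step followed by a rescaling (Lemma~\ref{lem:recurrence}). The gradient is taken in a fixed Hilbert norm $|\cdot|_*$ on coefficients.

\item A learnt predictor is orthogonal to its own residual. Hence, once the rescalings are removed, its coefficient norm is conserved up to summable errors (Lemma~\ref{lem:invariant}). This determines the order of the product of the scalars, and proves Theorem~\ref{thm:iff}.

\item We write down an explicit self-similar curve of predictors. The cosine of the angle between this curve and the learnt predictor, in the norm $|\cdot|_*$, grows at a rate proportional to their squared distance in $H$ (Lemma~\ref{lem:monotone}). A cosine is at most $1$, so the two must approach each other. The error of the explicit curve gives the constant in Theorem~\ref{thm:exact}.
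\end{enumerate}
The conservation law in step 3 is familiar from gradient descent on scale invariant objectives \citep{salimans}. Here it has to be established for exact minimization steps, which have no small step size.

\section{Arbitrary Paths}\label{sec:any}
This section assumes only \eqref{reg1}, and is valid for either inner product.

\subsection{Vertex estimates}
Define the \emph{residual} $r(f)=-\frac12\nabla L(f)$, which equals $y-f$ for the MSE. Every $\hY_t$ has loss at most $L(0)$, so
\begin{equation}\label{eq:basic}
\Err(t)\asymp\|y-\hY_t\|^2,\qquad\|r(\hY_t)\|^2\lesssim\Err(t).
\end{equation}
The optimality conditions for \eqref{eq:program} are the multiaccuracy and self-orthogonality of \citet{krr}:
\begin{equation}\label{eq:orth}
r(\hY_t)\text{ is orthogonal to }V_{i_t},\text{ to }\hY_{t-1},\text{ and to }\hY_t.
\end{equation}
Together with strong convexity, they give
\begin{equation}\label{eq:move}
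\|\hY_t-\hY_{t-1}\|^2\lesssim\Err(t-1)-\Err(t).
\end{equation}
Suppose that a learner $t\in\{s+1,\dots,s+m\}$ has type $i$. Then $P_ir(\hY_s)=P_i(r(\hY_s)-r(\hY_t))$, so \eqref{eq:move} and Cauchy--Schwarz give
\begin{equation}\label{eq:window}
\|P_ir(\hY_s)\|^2\lesssim m\bigl(\Err(s)-\Err(s+m)\bigr).
\end{equation}

\begin{lemma}[Vertex update]\label{lem:step}
Suppose that $\delta>0$. If $\Err(t-1)$ is below a sufficiently small constant, then $\hY_t=\beta_t\hY_{t-1}+v_t$, where $v_t\in V_{i_t}$, $\beta_t\in[\frac12,2]$, and
\[
|\beta_t-1|+\|v_t\|\lesssim\sqrt{\Err(t-1)-\Err(t)} .
\]
The constants depend only on $\delta$, $\|y\|$ and the constants in \eqref{reg1}.
\end{lemma}
\begin{proof}
By \eqref{eq:basic} we may assume $\|y-\hY_{t-1}\|\le\delta/2$, so that $\|(I-P_{i_t})\hY_{t-1}\|\ge\delta/2$. Apply $I-P_{i_t}$ to the identity $\hY_t-\hY_{t-1}=(\beta_t-1)\hY_{t-1}+v_t$. This gives $|\beta_t-1|\le\frac2\delta\|\hY_t-\hY_{t-1}\|$. The same identity then gives $\|v_t\|\lesssim\|\hY_t-\hY_{t-1}\|$. Now use \eqref{eq:move}.
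\end{proof}

The upper bound rests on the following lemma, which is proved in Appendix~\ref{app:upper}.

\begin{lemma}[Upper bound]\label{lem:upper}
Suppose that the first $t$ learners contain $n\ge1$ disjoint runs $s+1,\dots,s'$, each satisfying $\sup_i\|P_ir(\hY_s)\|^2\le K(\Err(s)-\Err(s'))$. Then $\Err(t)\lesssim(1+K)R(1/n)$.
\end{lemma}

\subsection{Controlling the coefficient norm}
Let $x_n=(\Err(n)/R(1/n))^{1/2}$.

\begin{lemma}[Doubling the depth]\label{lem:doubling}
Suppose that $\delta>0$. There are $x_\star,C>0$, depending only on $\delta$, $\|y\|$ and the constants in \eqref{reg1}, with the following property. On every path, if $x_n\le x_\star$, then
\[
|\hY_n|_1^2\ge\tfrac12\,nR(1/n)
\qquad\text{and}\qquad
|\hY_{2n}|_1\le(1+Cx_n)\,|\hY_n|_1 .
\]
\end{lemma}
\begin{proof}
For small $x_\star$ we have $\|y-\hY_n\|^2\le\frac12R(1/n)$. Taking $u=\hY_n$ in \eqref{eq:R} gives the first claim.

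Since $\Err(n)\le x_\star^2\|y\|^2$, Lemma~\ref{lem:step} applies to every $t>n$. By Cauchy--Schwarz,
\[
\sum_{s=n+1}^{2n}\|v_s\|\lesssim\sqrt{n\Err(n)} .
\]
Let $G_t=\beta_{n+1}\cdots\beta_t$, with $G_n=1$. We show by induction that $G_t\in[\frac12,2]$ for $n\le t\le2n$. If this holds before time $t$, then $G_t\in[\frac14,4]$. Put
\[
u=\frac{\hY_t}{G_t}-\hY_n=\sum_{s=n+1}^t\frac{v_s}{G_s},
\qquad
\theta=\frac1{G_t}-1 .
\]
Then $|u|_1^2\lesssim n\Err(n)$. Also $\theta y-u=(y-\hY_t)/G_t-(y-\hY_n)$, so $\|\theta y-u\|^2\lesssim\Err(n)$. If $\theta\ne0$, we use $u/\theta$ as a candidate in \eqref{eq:R}, and obtain
\[
\theta^2R(1/n)\le\|\theta y-u\|^2+\frac{|u|_1^2}{n}\lesssim\Err(n).
\]
Hence $|G_t-1|\lesssim x_n$. For small $x_\star$ this closes the induction.

At $t=2n$ we have $\hY_{2n}=G_{2n}(\hY_n+u)$, and $|u|_1\lesssim x_n\sqrt{nR(1/n)}\lesssim x_n|\hY_n|_1$ by the first claim. The second claim follows.
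\end{proof}

Iterating the lemma gives a bound at finite depth, with no dependence on the number of features. If $x_t\le x_\star$ for $t=n,2n,\dots,N=2^Jn$, then
\begin{equation}\label{eq:finite}
\sum_{j=0}^{J-1}\left(\frac{\Err(2^jn)}{R(1/(2^jn))}\right)^{1/2}\ \ge\ \frac1{2C}\log\frac{N\,R(1/N)}{2\,|\hY_n|_1^2} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
For (i), \eqref{eq:window} verifies the hypothesis of Lemma~\ref{lem:upper}. We use $\lfloor t/m\rfloor$ runs of length $m$ on a covered path, and $t$ runs of length $1$ on a greedy path. It remains to note that $R(1/\lfloor t/m\rfloor)\le2mR(1/t)$ for $t\ge m$.

For (ii), suppose that the series converges. Then $x_{2^j}\le x_\star$ for all large $j$, and \eqref{eq:finite} shows that $2^jR(2^{-j})$ is bounded. This contradicts $R(\lambda)/\lambda\to\infty$.

For (iii), fix $0<x\le x_\star$ with $e^{2Cx}<2^{1-b}$. If $x_t\le x$ for all large $t$, then \eqref{eq:finite} gives $2^jR(2^{-j})\lesssim e^{2Cxj}$. By monotonicity $R(\lambda)=o(\lambda^b)$, contrary to the hypothesis. So we may take $c_0=x^2$.
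\end{proof}

\begin{note}
In the generality of (iii), $\limsup$ cannot be replaced by $\liminf$. Take the MSE and orthonormal features, with learner $t$ seeing feature $t$. Let the coefficients of $y$ form consecutive constant blocks, where block $j$ has length $n_j$ and squared norm $n_j^{-1/2}$, with $n_1=2$ and $n_{j+1}=n_j^4$. Block $j$ alone gives $R(1/n_j)\ge\frac12n_j^{-1/2}$. Yet at $t=n_1+\dots+n_j$ the error is $O(t^{-2})=o(R(1/t))$.
\end{note}

\section{Reversible Schedules}\label{sec:reversible}
In this section and the next, we assume \eqref{reg1} and \eqref{reg2} and fix a reversible schedule. Write
\[
f_p=\hY_{pm},\qquad r_p=r(f_p),\qquad\Delta_{p+1}=\Err_p-\Err_{p+1}.
\]
In the Hessian inner product, the derivative of $r$ at $f$ is $-I+O(\|f-y\|)$. So for $f,f'$ within a small distance $\varepsilon$ of $y$,
\begin{equation}\label{eq:taylor}
r(f')-r(f)=-(f'-f)+O(\varepsilon\|f'-f\|),\qquad
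L(f)-L(y)=(1+O(\varepsilon))\|f-y\|^2 .
\end{equation}

A group of $M$ consecutive passes contains all types with positive probability. By the strong law of large numbers, the first $p$ passes almost surely contain $\Omega(p)$ disjoint groups of this kind for large $p$. Hence \eqref{eq:window} and Lemma~\ref{lem:upper} give
\begin{equation}\label{eq:as-upper}
\Err_p\lesssim R(1/p)\qquad\text{almost surely.}
\end{equation}

\subsection{The pass operator}
Near $y$, rescaling lets each learner move freely in the direction of $y$. To account for this, let $J$ be the orthogonal projection onto $y^\perp$. For a word $\bw=(i_1,\dots,i_m)$ and $x\in H$, define $u_j\in V_{i_j}$ by the triangular system
\begin{equation}\label{eq:triangular}
P_{i_j}J(u_1+\dots+u_j)=P_{i_j}x,\qquad j=1,\dots,m.
\end{equation}
Set $B_{\bw}x=u_1+\dots+u_m$, $B=\bbE_{\bw}B_{\bw}$, and $R_B(\lambda)=\lambda\ip y{(B+\lambda)^{-1}y}$. The next two lemmas are proved in Appendix~\ref{app:reversible}.

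\begin{lemma}[Pass operator]\label{lem:operator}
The operator $\Sigma$ is self-adjoint and positive, and $R_\Sigma\asymp R$. If the coefficients are unbounded, then the following also hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Each $P_iJ$ has a bounded inverse on $V_i$, so \eqref{eq:triangular} has a unique solution.
\item $B$ is self-adjoint, and $\ip x{Bx}\asymp\sum_i\|P_ix\|^2$ for $x\in H$.
\item $R_B(\lambda)\sim R_\Sigma(\lambda)$ as $\lambda\to0$.
\end{enumerate}
\end{lemma}

This is the only lemma that uses reversibility directly. Assume from now on that the coefficients are unbounded. By (ii), $B$ is injective. Let $H_*=B^{1/2}H$, with inner product $\ip uv_*=\ip{B^{-1/2}u}{B^{-1/2}v}$ and norm $|\cdot|_*$. For $v\in V_i$ we have $\ip vx=\ip v{P_ix}\lesssim\|v\|\ip x{Bx}^{1/2}$, so $v\in H_*$ and $|v|_*\lesssim\|v\|$. Moreover $\|u\|\lesssim|u|_*$, the set $BH$ is dense in $H_*$, and
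\begin{equation}\label{eq:star}
\ip u{Bx}_*=\ip ux,\qquad
R_B(\lambda)=\min_{u\in H_*}\|y-u\|^2+\lambda|u|_*^2 .
\end{equation}

\begin{lemma}[One-pass update]\label{lem:recurrence}
There is $\varepsilon_0>0$ with the following property. If $\Err_p\le\varepsilon_0$ and pass $p+1$ uses the word $\bw$, then $\|f_p\|\ge\|y\|/2$ and
\[
f_{p+1}=\eta_{p+1}(f_p+W_{p+1}),\qquad W_{p+1}=B_{\bw}r_p+e_{p+1},
\]
where $\eta_{p+1}\in[\frac12,2]$ and, with deterministic constants,
\[
|W_{p+1}|_*+|B_{\bw}r_p|_*\lesssim\sqrt{\Delta_{p+1}},\qquad
|e_{p+1}|_*\lesssim\sqrt{\Err_p\,\Delta_{p+1}} .
\]
\end{lemma}

\subsection{An approximate invariant}
Let $p_0$ be the first $p\ge1$ with $\Err_p\le\varepsilon_0$. This is a stopping time, and it is almost surely finite by \eqref{eq:as-upper}. For $p\ge p_0$, we remove the rescalings by setting
\[
g_p=(\eta_{p_0+1}\cdots\eta_p)^{-1},\qquad h_p=g_pf_p .
\]
Let $\xi_{p+1}=(B_{\bw}-B)r_p$ for $p\ge p_0$, where $\bw$ is the word of pass $p+1$, and let $\xi_{p+1}=0$ for $p<p_0$. Then
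\begin{equation}\label{eq:h}
h_{p+1}=h_p+g_pW_{p+1}=h_p+g_p(Br_p+\xi_{p+1}+e_{p+1}).
\end{equation}
The $\xi_p$ are martingale differences in $H_*$. A variance is at most a second moment, so Lemma~\ref{lem:recurrence} gives
\begin{equation}\label{eq:variance}
\sum_p\bbE|\xi_p|_*^2\lesssim\sum_p\bbE\Delta_p\le\Err_0 .
\end{equation}

We use standard facts about a regularly varying $\omega$ of index $-a\in(-1,0)$ \citep[Section~1.5]{bgt}. The convergence $\omega(st)/\omega(t)\to s^{-a}$ is locally uniform in $s$, we have $\omega(t)=t^{-a+o(1)}$, and Karamata's theorem gives
\begin{equation}\label{eq:karamata}
\sum_{s\le p}\sqrt{\omega(s)/s}\lesssim\sqrt{p\,\omega(p)} .
\end{equation}

\begin{lemma}[Conserved coefficient norm]\label{lem:invariant}
Let $\omega$ be regularly varying with index $-a\in(-1,0)$, and suppose that $R(1/p)\gtrsim\omega(p)$. Almost surely on the event $\{\sup_p\Err_p/\omega(p)<\infty\}$, the following hold.
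\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $|h_p|_*$ converges to a positive finite limit.
\item $\zeta_p:=h_p-\sum_{s=p_0}^{p-1}g_sBr_s$ converges in $H_*$.
\item $|f_p|_*^2\asymp g_p^{-2}\asymp p\,\omega(p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Constants may depend on the realized path. By \eqref{eq:basic} and \eqref{eq:star}, for every $K>0$,
\begin{equation}\label{eq:test}
R_B(K/p)\le C\Err_p+\frac Kp|f_p|_*^2 .
\end{equation}
There is $c_1>0$, independent of $K$, such that the left side is at least $c_1K^a\omega(p)$ for all large $p$. Since $\Err_p\lesssim\omega(p)$, a large fixed $K$ gives
\begin{equation}\label{eq:norm-lower}
|f_p|_*^2\gtrsim p\,\omega(p).
\end{equation}

\emph{Proof of (i).} By \eqref{eq:orth} and \eqref{eq:star}, $\ip{f_p}{Br_p}_*=\ip{f_p}{r_p}=0$. So \eqref{eq:h} gives
\[
\frac{|h_{p+1}|_*^2}{|h_p|_*^2}=1+\chi_p,\qquad
\chi_p=\frac{2\ip{f_p}{\xi_{p+1}}_*+2\ip{f_p}{e_{p+1}}_*+|W_{p+1}|_*^2}{|f_p|_*^2}.
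\]
The norms $|f_p|_*$ are bounded below by a deterministic constant. By \eqref{eq:variance}, the terms containing $\xi$ are the increments of an $L^2$-bounded martingale, so their sum converges almost surely. The terms containing $W$ are $O(\Delta_{p+1})$. For the remaining terms, \eqref{eq:norm-lower} gives
\begin{equation}\label{eq:e-sum}
\sum_{p=n}^{2n-1}\frac{|e_{p+1}|_*}{|f_p|_*}
\lesssim\frac1{\sqrt n}\sum_{p=n}^{2n-1}\sqrt{\Delta_{p+1}}
\le\sqrt{\Err_n}\lesssim\sqrt{\omega(n)},
\end{equation}
which is summable over $n=2^j$. Thus $\sum_p\chi_p$ converges. Also $|\chi_p|\lesssim|W_{p+1}|_*\lesssim\sqrt{\Delta_{p+1}}$, so $\sum_p\chi_p^2<\infty$. Each $1+\chi_p$ is positive, so $\prod_p(1+\chi_p)$ has a positive finite limit.

\emph{Proof of (ii).} By (i) and \eqref{eq:norm-lower},
\begin{equation}\label{eq:g-upper}
g_p\asymp|f_p|_*^{-1}\lesssim(p\,\omega(p))^{-1/2}\longrightarrow0 .
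\end{equation}
We have $\zeta_{p+1}-\zeta_p=g_p(\xi_{p+1}+e_{p+1})$. The series $\sum_pg_pe_{p+1}$ converges absolutely by \eqref{eq:e-sum}. The martingale $\sum_p\min(g_p,1)\xi_{p+1}$ converges almost surely in $H_*$ by \eqref{eq:variance}, and $\min(g_p,1)=g_p$ for large $p$.

\emph{Proof of (iii).} The sequence $h_p$ is bounded in $H_*$, and $\ip{h_p}{Bx}_*=g_p\ip{f_p}x\to0$ for every $x\in H$. Hence $h_p\to0$ weakly in $H_*$, and (ii) gives $\ip{h_p}{\zeta_p}_*\to0$. Pairing the definition of $\zeta_p$ with $h_p$, we get
\[
|h_p|_*^2-o(1)=g_p\sum_{s=p_0}^{p-1}g_s\ip{f_p}{r_s}.
\]
By \eqref{eq:basic} and \eqref{eq:orth}, $\ip{f_p}{r_s}=\ip{f_p-f_s}{r_s}\lesssim\Err_s\lesssim\omega(s)$. Using (i), \eqref{eq:g-upper} and \eqref{eq:karamata}, we conclude that
\[
1\lesssim g_p\sum_{s<p}\sqrt{\omega(s)/s}\lesssim g_p\sqrt{p\,\omega(p)}
\]
for large $p$. Together with \eqref{eq:g-upper}, this proves (iii).
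\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Assume (i). The coefficients are then unbounded, and by \eqref{eq:as-upper}, Lemma~\ref{lem:invariant} applies almost surely. Substituting $|f_p|_*^2\le C'p\,\omega(p)$ into \eqref{eq:test} gives
\[
C\Err_p\ge(c_1K^a-C'K)\,\omega(p)
\]
for large $p$. Since $a<1$, the bracket is positive for a small fixed $K$. With \eqref{eq:as-upper}, this proves (ii), which implies (iii).

Assume (iii). Then \eqref{eq:as-upper} gives the deterministic bound $R(1/p)\gtrsim\omega(p)$, so the coefficients are unbounded. Lemma~\ref{lem:invariant} applies with positive probability. On any path where it applies, \eqref{eq:test} with $K=1$ gives $R(1/p)\asymp R_B(1/p)\lesssim\omega(p)$. This proves (i).
\end{proof}

\section{The Exact Scaling Law}\label{sec:exact}
Assume the hypotheses of Theorem~\ref{thm:exact}, and put $\omega(t)=R_B(1/t)$. By Lemma~\ref{lem:operator}, $\omega(t)\sim R_\Sigma(1/t)\asymp R(1/t)$. Fix a realized path on which \eqref{eq:as-upper} and the conclusions of Lemma~\ref{lem:invariant} hold. After multiplying $g_p$, $h_p$ and $\zeta_p$ by a common constant, we may assume that $|h_p|_*\to1$.

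\subsection{A self-similar curve}
\paragraph{Proof Strategy.} If the rescaling factors were $\eta_p=1+c/p$, the recurrence would resemble the equation $\dot z=B(y-z)+(c/t)z$. Lemma~\ref{lem:invariant}(iii) suggests the value $c=(1-a)/2$. We solve this equation and compare its solution with $f_p$. The comparison needs no estimate on individual factors $\eta_p$.

Let $c=(1-a)/2$, and define
\[
\varphi(x)=x\int_0^1e^{-xs}(1-s)^{-c}\,ds,\qquad
z_t=\varphi(tB)y,\qquad n_t=|z_t|_*,\qquad\bar z_t=z_t/n_t .
\]
The following deterministic facts are proved in Appendix~\ref{app:profile}.

\begin{lemma}[Self-similar curve]\label{lem:profile}
As $t\to\infty$,
\begin{equation}\label{eq:profile}
n_t^2\asymp t\,\omega(t),\qquad
\ip{z_t}{y-z_t}=o(\omega(t)),\qquad
\|y-z_t\|^2\sim\gamma_a\,\omega(t).
\end{equation}
Moreover, in the norm of $H_*$,
\begin{equation}\label{eq:profile-step}
\bar z_{p+1}-\bar z_p=\frac{B(y-z_p)}{n_p}+o(1/p)=O(1/p).
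\end{equation}
\end{lemma}

\subsection{A monotonicity formula}
Let $\zeta_\infty=\lim_p\zeta_p$ and $\tilde h_p=h_p-\zeta_p+\zeta_\infty$. Then $|\tilde h_p-h_p|_*\to0$, and $\tilde h_{p+1}=\tilde h_p+g_pBr_p$ exactly. Define
\[
\rho_p=\ip{\tilde h_p}{\bar z_p}_*,\qquad d_p=\frac{\|f_p-z_p\|^2}{\omega(p)} .
\]
By Cauchy--Schwarz, $\limsup_p\rho_p\le1$.

\begin{lemma}[Monotonicity]\label{lem:monotone}
There is $c_2>0$ such that $\rho_{p+1}-\rho_p\ge(c_2d_p-o(1))/p$.
\end{lemma}
\begin{proof}
We have $|\tilde h_{p+1}-h_p|_*\to0$. So by \eqref{eq:star} and \eqref{eq:profile-step},
\begin{align*}
\rho_{p+1}-\rho_p
&=g_p\ip{Br_p}{\bar z_p}_*+\ip{\tilde h_{p+1}}{\bar z_{p+1}-\bar z_p}_*\\
&=\frac{g_p}{n_p}\Bigl(\ip{r_p}{z_p}+\ip{f_p}{y-z_p}\Bigr)+o(1/p).
\end{align*}
Both $f_p$ and $z_p$ are within $O(\sqrt{\omega(p)})$ of $y$, and $r_p=y-f_p+O(\omega(p))$ by \eqref{eq:taylor}. Using $\ip{r_p}{f_p}=0$ and \eqref{eq:profile}, we obtain
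\begin{align*}
\ip{r_p}{z_p}&=\ip{r_p}{z_p-f_p}=\ip{y-f_p}{z_p-f_p}+O(\omega(p)^{3/2}),\\
\ip{f_p}{y-z_p}&=\ip{z_p-y}{z_p-f_p}+o(\omega(p)).
\end{align*}
The sum of these two expressions is $\|f_p-z_p\|^2+o(\omega(p))$. Finally, $g_p/n_p\asymp1/(p\,\omega(p))$.
\end{proof}

Closeness in $H$ does not in general imply closeness in $H_*$. It does here, because neither curve has much mass on the part of the spectrum far below $1/p$.

\begin{lemma}[From distance to angle]\label{lem:coercive}
There is $C$ such that for each fixed $\varepsilon\in(0,1]$,
\[
\rho_p\ge1-C\sqrt\varepsilon-C\sqrt{d_p/\varepsilon}-o(1).
\]
\end{lemma}
\begin{proof}
Let $\Pi_p$ be the spectral projection of $B$ onto $[0,\varepsilon/p]$. It is also an orthogonal projection in $H_*$, and it tends strongly to $0$ there because $B$ is injective. Hence $|\Pi_p\zeta_p|_*\to0$. Since $g_s\|r_s\|\lesssim s^{-1/2}$,
\[
|\Pi_ph_p|_*\le o(1)+\sqrt{\varepsilon/p}\sum_{s=p_0}^{p-1}g_s\|r_s\|\le o(1)+O(\sqrt\varepsilon).
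\]
Next, $\varphi(x)\lesssim x$ and $\|\Pi_py\|^2\le2R_B(1/p)$. So $|\Pi_pz_p|_*^2\lesssim\varepsilon p\,\omega(p)$, that is, $|\Pi_p\bar z_p|_*\lesssim\sqrt\varepsilon$.

Let $s_p=g_pn_p\asymp1$, so that $h_p-s_p\bar z_p=g_p(f_p-z_p)$. On the rest of the spectrum,
\[
|(I-\Pi_p)(h_p-s_p\bar z_p)|_*\le g_p\sqrt{p/\varepsilon}\,\|f_p-z_p\|\lesssim\sqrt{d_p/\varepsilon}.
\]
Therefore $|h_p-s_p\bar z_p|_*\lesssim\sqrt\varepsilon+\sqrt{d_p/\varepsilon}+o(1)$. Since $\bar z_p$ is a unit vector and $s_p>0$,
\[
\ip{h_p}{\bar z_p}_*\ge s_p-|h_p-s_p\bar z_p|_*\ge|h_p|_*-2|h_p-s_p\bar z_p|_* .
\]
The left side is $\rho_p+o(1)$, and $|h_p|_*\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We first show that $\rho_p\to1$. Fix $\theta\in(0,1)$, and choose $\varepsilon$ with $C\sqrt\varepsilon\le\theta/3$. By Lemma~\ref{lem:coercive}, for large $p$ the inequality $\rho_p<1-\theta$ forces $d_p\ge\varepsilon\theta^2/(9C^2)$. At such a time, Lemma~\ref{lem:monotone} gives $\rho_{p+1}-\rho_p\ge c_3/p$ for a constant $c_3>0$. The harmonic series diverges, so $\rho_p\ge1-\theta$ infinitely often. A single step decreases $\rho_p$ by at most $o(1/p)$, and below $1-\theta$ the sequence increases. Hence $\liminf_p\rho_p\ge1-\theta$. As $\theta$ was arbitrary, $\rho_p\to1$.

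Summing Lemma~\ref{lem:monotone} now gives $\sum_{p/2\le s\le2p}d_s/s\to0$. So for each fixed $\theta\in(0,\frac12)$, there are times
\[
p^-\in[(1-\theta)p,p],\qquad p^+\in[p,(1+\theta)p],
\]
with $d_{p^\pm}\to0$ as $p\to\infty$. By \eqref{eq:taylor} and \eqref{eq:profile}, $\Err_{p^\pm}\sim\gamma_a\,\omega(p^\pm)$. Since $\Err_{p^+}\le\Err_p\le\Err_{p^-}$, every limit point of $\Err_p/\omega(p)$ lies in $[\gamma_a(1+\theta)^{-a},\gamma_a(1-\theta)^{-a}]$. Let $\theta\to0$, and recall that $\omega(p)\sim R_\Sigma(1/p)$.
\end{proof}

\section{Applications}
\subsection{Logistic Loss}\label{sec:logistic}
Let $\ell(s,Y)=\log(1+e^s)-\sigma(Y)s$. Assume that $L$ attains its minimum on $H$, which is automatic if $Y\in H$. Assume also that $\|u\|_{L^4}\le K\|u\|_{L^2}$ for all $u\in H$. This holds when $H$ is spanned by independent variables with mean zero, unit variance and uniformly bounded fourth moments.

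Since $0<\sigma'\le\frac14$, the loss $L$ is convex with a Lipschitz gradient. Since $|\sigma''|\le1$, H\"older's inequality gives
\[
\bigl|\bbE(\sigma'(f)-\sigma'(f'))uv\bigr|\le K^2\|f-f'\|_{L^2}\|u\|_{L^2}\|v\|_{L^2}.
\]
So $\nabla^2L(f)[u,v]=\bbE\sigma'(f)uv$ exists and is Lipschitz in $f$, which is \eqref{reg2}. If $\|f\|_{L^2}\le b$, then Cauchy--Schwarz and Markov's inequality give
\[
\bbE\sigma'(f)u^2\ge\sigma'(T)\bigl(\bbE u^2-\bbE u^2\mathbf 1\{|f|>T\}\bigr)\ge\sigma'(T)(1-K^2b/T)\bbE u^2 .
\]
Taking $T=2K^2b$ shows that $L$ is strongly convex on bounded sets. A convex function that is strongly convex near its minimizer has bounded sublevel sets, so \eqref{reg1} holds.

\subsection{The Chain of Differences}
\begin{proof}[Proof of Corollary~\ref{cor:chain}]
The features span $Z_0-\frac1n\sum_{j=1}^nZ_j$ for every $n$. Hence $H$ is the closed span of all the $Z_j$, and $y=Z_0$ for both losses. In the Hessian inner product the $Z_j$ are orthogonal, with $\|Z_0\|^2=\tau_0>0$ and $\|Z_j\|^2=\tau$ for $j\ge1$. Here $\tau=1$ for the MSE. For the logistic loss, independence gives $\tau=\frac12\bbE\sigma'(Z_0)$.

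Features of the same type are orthogonal. Put $s=2M\lambda$, and let $x_j$ be the coefficient of $X_j$. Then \eqref{eq:ridge} reads
\[
R_\Sigma(\lambda)=\min_{x\in\ell_2}\ \tau_0(1-x_1)^2+\frac s2(\tau_0+\tau)x_1^2+\tau\sum_{j\ge1}\bigl[(x_j-x_{j+1})^2+sx_{j+1}^2\bigr].
\]
For fixed $x_1$, the minimum of the last sum is $\theta x_1^2$ for some $\theta\ge0$. Splitting off its first term gives $\theta=\min_x\{(1-x)^2+(s+\theta)x^2\}$, that is, $\theta^2+s\theta=s$. So $\theta\sim\sqrt s$. Minimizing over $x_1$ gives $R_\Sigma(\lambda)\sim\tau\sqrt{2M\lambda}$, and Theorem~\ref{thm:exact} applies with $a=\frac12$ and $m=1$.
\end{proof}

\appendix
\section{Omitted Proofs for Section~\ref{sec:any}}\label{app:upper}
\subsection{Proof of Lemma~\ref{lem:upper}}
Write $R=R(1/n)$, and choose $u$ with $\|y-u\|^2+|u|_1^2/n\le2R$. Consider one run, with incoming error $E=\Err(s)$, residual $r=r(\hY_s)$ and error drop $\Delta$. We have $\ip ru\le|u|_1\sup_i\|P_ir\|$. By convexity, \eqref{eq:orth} and \eqref{eq:basic},
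\[
E\le2\ip r{y-\hY_s}=2\ip r{y-u}+2\ip ru\le C\sqrt{ER}+2\sqrt{2K\Delta nR}.
\]
If $\Err(t)\le4C^2R$, we are done. Otherwise $C\sqrt{ER}\le E/2$ in every run, and hence $E^2\le32K\Delta nR$. Each run then increases the reciprocal of the error by
\[
\frac1{E-\Delta}-\frac1E\ge\frac\Delta{E^2}\ge\frac1{32KnR}.
\]
Summing over the $n$ runs gives $\Err(t)\le32KR$. \qed

\section{Omitted Proofs for Section~\ref{sec:reversible}}\label{app:reversible}
\subsection{Proof of Lemma~\ref{lem:operator}}
\paragraph{Parts (i) and (ii).} Unbounded coefficients imply $\delta>0$. For $u\in V_i$,
\[
\ip u{P_iJu}=\|Ju\|^2=\|u\|^2-\frac{\ip u{P_iy}^2}{\|y\|^2}\ge\frac{\delta^2}{\|y\|^2}\|u\|^2 .
\]
This proves (i). Explicitly, the solution $u\in V_i$ of $P_iJu=P_ix$ is $u=A_ix$, where
\[
A_ix=P_ix+\frac{\ip{P_iy}x}{\|y\|^2-\|P_iy\|^2}\,P_iy .
\]
Put $U_j=u_1+\dots+u_j$. Then \eqref{eq:triangular} says that $u_j=A_{i_j}(x-JU_{j-1})$. Unrolling this gives
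\begin{equation}\label{eq:expansion}
B_{\bw}=\sum_{n=1}^m(-1)^{n-1}\sum_{j_1<\dots<j_n}A_{i_{j_n}}JA_{i_{j_{n-1}}}J\cdots JA_{i_{j_1}} .
\end{equation}
The operators $A_i$ and $J$ are self-adjoint, so the adjoint of $B_{\bw}$ is the operator of the reversed word. By reversibility, $B$ is self-adjoint.

By \eqref{eq:triangular}, $\ip x{u_j}=\ip{JU_j}{Ju_j}$. Summing over $j$,
\[
\ip x{B_{\bw}x}=\frac12\|JU_m\|^2+\frac12\sum_j\|Ju_j\|^2\asymp\sum_j\|u_j\|^2\asymp\sum_j\|P_{i_j}x\|^2 .
\]
The last step holds because \eqref{eq:triangular} is a bounded triangular system whose diagonal blocks have bounded inverses. There are finitely many words, and each type occurs with positive probability, so averaging over $\bw$ proves (ii).

\paragraph{The operator $\Sigma$.} Replace $J$ by $I$ and $A_i$ by $P_i$ in the above. Then $x-U_j=(I-P_{i_j})(x-U_{j-1})$, so $B$ is replaced by $\Sigma$. The same argument, which now needs no assumption on $\delta$, shows that $\Sigma$ is self-adjoint and that $\ip x{\Sigma x}\asymp\sum_i\|P_ix\|^2$. Inversion reverses the order of positive operators, so
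\[
R_\Sigma(\lambda)\asymp\lambda\Bigl\langle y,\Bigl(\sum_iP_i+\lambda\Bigr)^{-1}y\Bigr\rangle
=\min_{u_i\in V_i}\Bigl\|y-\sum_iu_i\Bigr\|^2+\lambda\sum_i\|u_i\|^2\asymp R(\lambda).
\]
Likewise $R_B\asymp R$.

\paragraph{Part (iii).} The differences $A_i-P_i$ and $J-I$ have rank at most one. Expanding \eqref{eq:expansion} therefore expresses $B-\Sigma$ as a finite sum of maps $x\mapsto\ip{v_k'}xv_k$, where each $v_k$ and each $v_k'$ lies in some $V_i$. By the resolvent identity,
\[
R_\Sigma(\lambda)-R_B(\lambda)=\sum_k\lambda\,\ip{(\Sigma+\lambda)^{-1}y}{v_k}\,\ip{(B+\lambda)^{-1}y}{v_k'} .
\]
It suffices to show that $\sqrt\lambda\,\ip{(T+\lambda)^{-1}y}v=o(\sqrt{R_T(\lambda)})$ for $T\in\{\Sigma,B\}$ and $v\in V_i$.

Since $\ip vx\lesssim\|v\|\ip x{Tx}^{1/2}$ for all $x$, we can write $v=T^{1/2}\tilde v$. The vectors
\[
q_\lambda=\bigl(\lambda/R_T(\lambda)\bigr)^{1/2}\,T^{1/2}(T+\lambda)^{-1}y
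\]
have norm at most $1$. For every $x$, we have $|\ip{q_\lambda}{T^{1/2}x}|\le(\lambda/R_T(\lambda))^{1/2}\|y\|\|x\|\to0$, because the coefficients are unbounded. The range of $T^{1/2}$ is dense, so $q_\lambda\to0$ weakly. In particular $\ip{q_\lambda}{\tilde v}\to0$, as required. \qed

\subsection{Proof of Lemma~\ref{lem:recurrence}}
Write $f=f_p$, $r=r_p$, $\Delta=\Delta_{p+1}$ and $\varepsilon=\sqrt{\Err_p}$, so that $\sqrt\Delta\le\varepsilon$. By \eqref{eq:basic}, each of $\|f-y\|$, $\|r\|$ and $\|Jf\|$ is $O(\varepsilon)$. In particular $\|f\|\ge\|y\|/2$ for small $\varepsilon_0$.

Let $f^j$ be the output of the $j$-th learner in the pass. Applying Lemma~\ref{lem:step} at most $m$ times, we can write
\[
f^j=G_j(f+\tilde u_1+\dots+\tilde u_j),\qquad
\tilde u_j\in V_{i_j},\qquad|G_j-1|+\|\tilde u_j\|\lesssim\sqrt\Delta .
\]
Let $b_j=f^j-f$, so that $\|b_j\|\lesssim\sqrt\Delta$. By \eqref{eq:taylor},
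\begin{equation}\label{eq:res-j}
r(f^j)=r-b_j+O(\varepsilon\sqrt\Delta).
\end{equation}
Take the inner product of \eqref{eq:res-j} with $f^j=f+b_j$, and use $\ip{r(f^j)}{f^j}=\ip rf=0$. This gives $\ip{b_j}f=O(\varepsilon\sqrt\Delta)$, and hence $\ip{b_j}y=O(\varepsilon\sqrt\Delta)$. Therefore
\[
b_j=Jb_j+O(\varepsilon\sqrt\Delta)=J(\tilde u_1+\dots+\tilde u_j)+O(\varepsilon\sqrt\Delta).
\]
Now apply $P_{i_j}$ to \eqref{eq:res-j}. Since $P_{i_j}r(f^j)=0$, we obtain
\[
P_{i_j}J(\tilde u_1+\dots+\tilde u_j)=P_{i_j}r+O(\varepsilon\sqrt\Delta).
\]
Let $(u_j)$ solve \eqref{eq:triangular} with $x=r$. By Lemma~\ref{lem:operator}(i) and induction on $j$, we have $\|\tilde u_j-u_j\|\lesssim\varepsilon\sqrt\Delta$. Set
\[
\eta_{p+1}=G_m,\qquad W_{p+1}=\sum_j\tilde u_j,\qquad e_{p+1}=\sum_j(\tilde u_j-u_j).
\]
Each summand lies in some $V_i$, where $|\cdot|_*\lesssim\|\cdot\|$. The stated bounds follow. \qed

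\section{Omitted Proofs for Section~\ref{sec:exact}}\label{app:profile}
\subsection{Proof of Lemma~\ref{lem:profile}}
\paragraph{Spectral limits.} Let $\mu$ be the spectral measure of $y$ under $B$, so that $\omega(t)=\int(1+tx)^{-1}d\mu(x)$. We claim that for every continuous $\psi$ on $[0,\infty)$ with $|\psi(x)|\lesssim1/(1+x)$,
\begin{equation}\label{eq:tauber}
\frac{\ip y{\psi(tB)y}}{\omega(t)}\longrightarrow\frac1{\Gamma(a)\Gamma(1-a)}\int_0^\infty\psi(x)\,x^{a-1}dx .
\end{equation}
This is a form of Karamata's Tauberian theorem, and we include the usual argument. Define probability measures on the compact space $[0,\infty]$ by
\[
\int F\,d\nu_t=\frac1{\omega(t)}\int\frac{F(tx)}{1+tx}\,d\mu(x),\qquad
d\nu=\frac{x^{a-1}\,dx}{\Gamma(a)\Gamma(1-a)(1+x)} .
\]
For $F_s(x)=s(1+x)/(s+x)$ with $s>0$, we have $\int F_s\,d\nu_t=\omega(t/s)/\omega(t)\to s^a=\int F_s\,d\nu$. The closed span of the $F_s$ equals the closed span of $1$ and the functions $1/(s+x)$. By partial fractions it is an algebra, so by Stone--Weierstrass it is $C[0,\infty]$. Hence $\nu_t\to\nu$ weakly. The function $(1+x)\psi(x)$ is bounded and $\nu$-almost everywhere continuous, which gives \eqref{eq:tauber}.

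\paragraph{The function $\varphi$.} The function $\varphi$ is entire, positive on $(0,\infty)$, and zero at $0$. From the form $\varphi(x)=x^ce^{-x}\int_0^xe^ss^{-c}ds$ we get
\begin{equation}\label{eq:ode}
\varphi'=1-\varphi+\frac cx\varphi .
\end{equation}
Expanding $(1-s)^{-c}$ at $s=0$ gives $\varphi(x)=1+c/x+O(x^{-2})$ as $x\to\infty$. By \eqref{eq:ode} and its derivative, $\varphi'$ and $\varphi''$ are $O(x^{-2})$. So \eqref{eq:tauber} applies to each of
\[
\varphi^2/x,\qquad\varphi(1-\varphi),\qquad(1-\varphi)^2,\qquad x(\varphi')^2,\qquad x^3(\varphi'')^2 .
\]

We need two integrals. In both, we substitute $1-\varphi=\varphi'-c\varphi/x$ and integrate by parts. The boundary terms vanish because $0<a<1$. First,
\[
\int_0^\infty\varphi(1-\varphi)x^{a-1}dx=\Bigl(\frac{1-a}2-c\Bigr)\int_0^\infty\varphi^2x^{a-2}dx=0 .
\]
Second, using this identity and $1-a-c=c$,
\begin{align*}
\int_0^\infty(1-\varphi)^2x^{a-1}dx
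&=\int_0^\infty(1-\varphi)x^{a-1}dx
=c\int_0^\infty\varphi\,x^{a-2}dx\\
&=c\,\Gamma(a)\int_0^1s^{-a}(1-s)^{-c}ds
=\Gamma(a)\Gamma(1-a)\frac{\Gamma(1-c)}{\Gamma(c)} .
\end{align*}
Since $\Gamma(1-c)/\Gamma(c)=\gamma_a$, \eqref{eq:tauber} gives the last two claims of \eqref{eq:profile}. The first follows from $n_t^2=t\ip y{\psi(tB)y}$ with $\psi=\varphi^2/x$.

\paragraph{The increments.} We have $\dot z_t=B\varphi'(tB)y$ and $\ddot z_t=B^2\varphi''(tB)y$. Applying \eqref{eq:tauber} to $x(\varphi')^2$ and $x^3(\varphi'')^2$ gives $|\dot z_t|_*\lesssim n_t/t$ and $|\ddot z_t|_*\lesssim n_t/t^2$. So the first and second derivatives of $\bar z_t$ have norms $O(1/t)$ and $O(1/t^2)$ in $H_*$.

By \eqref{eq:ode}, $\dot z_t=B(y-z_t)+(c/t)z_t$. The term parallel to $z_t$ does not affect the normalized curve. Hence, by \eqref{eq:star} and \eqref{eq:profile},
\[
\frac d{dt}\bar z_t=\frac{B(y-z_t)}{n_t}-\frac{\ip{z_t}{y-z_t}}{n_t^2}\,\bar z_t=\frac{B(y-z_t)}{n_t}+o(1/t).
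\]
Taylor's formula on $[p,p+1]$ gives \eqref{eq:profile-step}. \qed

\begin{thebibliography}{12}

\bibitem[Barron et~al.(2008)Barron, Cohen, Dahmen, and DeVore]{bcdd}
A.~R. Barron, A.~Cohen, W.~Dahmen, and R.~A. DeVore.
\newblock Approximation and learning by greedy algorithms.
\newblock \emph{The Annals of Statistics}, 36(1):64--94, 2008.

\bibitem[Bateni et~al.(2026a)Bateni, Hadizadeh, Hajiaghayi, JafariRaviz, and Taherijam]{bateni-class}
M.~Bateni, Z.~Hadizadeh, M.~Hajiaghayi, M.~JafariRaviz, and S.~Taherijam.
\newblock Networked information aggregation for binary classification.
\newblock In \emph{International Conference on Machine Learning}, 2026a. arXiv:2605.01082.

\bibitem[Bateni et~al.(2026b)Bateni, Hadizadeh, Hajiaghayi, JafariRaviz, and Taherijam]{bateni-rates}
M.~Bateni, Z.~Hadizadeh, M.~Hajiaghayi, M.~JafariRaviz, and S.~Taherijam.
\newblock Optimal rates for agentic networked information aggregation.
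\newblock arXiv:2609.05318, 2026b.

\bibitem[Bingham et~al.(1987)Bingham, Goldie, and Teugels]{bgt}
N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels.
\newblock \emph{Regular Variation}.
\newblock Cambridge University Press, 1987.

\bibitem[Griebel and Oswald(2018)]{griebel-oswald}
M.~Griebel and P.~Oswald.
\newblock Stochastic subspace correction in {H}ilbert space.
\newblock \emph{Constructive Approximation}, 48:501--521, 2018.

\bibitem[Kearns et~al.(2026)Kearns, Roth, and Ryu]{krr}
M.~Kearns, A.~Roth, and E.~Ryu.
\newblock Networked information aggregation via machine learning.
\newblock In \emph{ACM--SIAM Symposium on Discrete Algorithms}, 2026. arXiv:2507.09683.

\bibitem[Li and Duan(1989)]{li-duan}
K.-C. Li and N.~Duan.
\newblock Regression analysis under link violation.
\newblock \emph{The Annals of Statistics}, 17(3):1009--1052, 1989.

\bibitem[Neubauer(1997)]{neubauer}
A.~Neubauer.
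\newblock On converse and saturation results for {T}ikhonov regularization of linear ill-posed problems.
\newblock \emph{SIAM Journal on Numerical Analysis}, 34(2):517--527, 1997.

\bibitem[Pal(2026)]{pal}
A.~Pal.
\newblock Optimal lower bounds for networked information aggregation.
\newblock arXiv:2608.15472, 2026.

\bibitem[Salimans and Kingma(2016)]{salimans}
T.~Salimans and D.~P. Kingma.
\newblock Weight normalization: A simple reparameterization to accelerate training of deep neural networks.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem[Temlyakov(2008)]{temlyakov}
V.~N. Temlyakov.
\newblock Relaxation in greedy approximation.
\newblock \emph{Constructive Approximation}, 28:1--25, 2008.

\bibitem[Velikanov and Yarotsky(2022)]{velikanov}
M.~Velikanov and D.~Yarotsky.
\newblock Tight convergence rate bounds for optimization under power law spectral conditions.
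\newblock arXiv:2202.00992, 2022.

\end{thebibliography}

\end{document}
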